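# Coloring Algorithms That Cannot Be Converted into Independent Set Algorithms, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erlebach and Jansen showed how to turn a coloring algorithm into an algorithm for the maximum weight independent set problem, provided that the number of colors is bounded in terms of cliques. We ask whether a bound in terms of the optimal coloring would do as well. Under the randomized Exponential Time Hypothesis, the answer is no. We construct a class of graphs, closed under induced subgraphs and vertex duplication, in which weighted fractional coloring has a deterministic constant-factor approximation and ordinary coloring has a randomized $O(\log |V|)$-approximation. Under the hypothesis, even unweighted maximum independent sets in this class cannot be approximated within $2^{(\log |V|)^\gamma}$ for any $\gamma<1/5$. For every large constant $\Delta$, there is also a subclass with the same closure properties in which ordinary coloring has a randomized $O(\log\Delta)$-approximation, while the hypothesis excludes ratio $\Delta/40$ for independent sets.

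**Keywords**

Approximation Algorithms, Weighted Independent Set, Fractional Coloring, Hereditary Graph Classes, Hardness of Approximation.

## 1 Introduction

The maximum independent set problem (MIS) asks for a largest set of pairwise non-adjacent vertices in a graph, and its weighted version (MWIS) asks for a heaviest one. Coloring asks for a cheapest cover of the vertices by such sets. In applications, the first problem decides which requests to accept, and the second schedules all of them.

Erlebach and Jansen [4] gave a general way to pass from the second problem to the first. It applies to classes of graphs that are closed under induced subgraphs and vertex duplication. Suppose that an algorithm colors these graphs, integrally or fractionally, within a factor $\alpha$ of the largest clique in a suitable family, and that the linear program with the corresponding clique constraints can be solved. Then MWIS can be approximated within $\alpha+\varepsilon$.

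The hypothesis compares the coloring with a clique, although the usual measure of a coloring algorithm compares it with the best coloring. Are the cliques needed? *Does a good approximation algorithm for coloring such a class always yield a good approximation algorithm for MWIS?* There are reasons to expect so. Exact algorithms for weighted fractional coloring do yield exact algorithms for MWIS, and approximation ratios do transfer in the opposite direction (see Section 1.2).

In this paper, we show that the answer is negative under the randomized Exponential Time Hypothesis. For weighted fractional coloring, a constant ratio does not even imply a polylogarithmic ratio for MIS. For ordinary coloring, with randomized algorithms allowed, a constant ratio $\alpha$ cannot imply any ratio better than $2^{\Omega(\alpha)}$. These statements exclude every algorithm for MIS, whether or not it uses the coloring algorithm as a subroutine. Our coloring algorithms receive only the graph and its weights, and need no representation.

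We do not settle whether a constant ratio for *ordinary* coloring implies some constant ratio for MWIS. We also leave open what happens for ratios close to one, and whether the hypothesis can be weakened to $NP\not\subseteq BPP$.

### 1.1 Preliminaries

To *duplicate* a vertex $x$ of a graph $G=(V,E)$ is to add a vertex adjacent to $x$ and to its neighbors. We call a class of graphs *closed* if it is closed under duplication and under induced subgraphs. The set $N[x]$ consists of $x$ and its neighbors.

Let $c$ be a vector of rational vertex weights in $[0,1]$, and write $c(U)=\sum_{x\in U}c_x$. A *weighted fractional coloring* assigns non-negative lengths to independent sets so that the sets containing $x$ have total length at least $c_x$, for every $x$. The minimum total length is $\chi_f(G,c)$. It is at least the weight of any clique, and for $c\equiv1$ it is at most the chromatic number $\chi(G)$.

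The *randomized Exponential Time Hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{\delta n})$. By the sparsification lemma [10], it excludes time $2^{o(n)}$ even when $n$ counts variables and clauses together. Logarithms are binary unless written as $\ln$.

### 1.2 Related Work on Coloring and Independent Sets

By the results of Grötschel, Lovász and Schrijver [8], weighted fractional coloring and MWIS are polynomially equivalent on every class of graphs when solved exactly. The two optima are dual norms, and Friedland and Lim [6] treat the equivalence for general norms computed to arbitrary precision. Jansen [11] showed that approximation algorithms for MWIS give approximation algorithms for weighted fractional coloring. Our result refutes the converse under rETH. The connection between the ratio of fractional chromatic number to clique number and the integrality gap of the clique relaxation is studied in [2, 7]. Like [4], these works use cliques as the lower bound. We know of no earlier closed class in which fractional coloring has a constant-factor approximation and MIS is shown to have none.

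Several ingredients below are borrowed. Our graphs are conflict graphs of constraint systems, as in [5]. Random sparsification of such systems goes back to Trevisan [17]. Lee and Manurangsi [13] used it to prove hardness $\Omega(\Delta)$ for conflict graphs of systems of degree $\Delta$, assuming only $NP\not\subseteq BPP$. What is new here is that the hardness persists in a class all of whose members can be colored well.

The Hadamard encoding of vector-valued variables follows Guruswami et al. [9]. Polynomial identity tests and the induction on dimension are in the tradition of [1, 16]. We use isolation as in [18], a count of subspaces by their bases in the spirit of [12], and a rounding step of the contention resolution type [3].

## 2 The Separation

Our main results concern closed classes $\mathcal G_2\subseteq\mathcal G_3\subseteq\cdots$ and their union $\mathcal G$, which are defined below.

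**Theorem 1** *There is a deterministic polynomial-time algorithm that, given $G\in\mathcal G$ and weights $c$, computes a weighted fractional coloring of total length at most $192\,\chi_f(G,c)$.*

**Theorem 2** *There is a randomized algorithm with expected polynomial running time that, given $\Delta\ge2$ and $G\in\mathcal G_\Delta$, always outputs a coloring with $O(\log\Delta)\cdot\chi(G)$ colors. In particular, coloring in $\mathcal G$ has a randomized $O(\log|V|)$-approximation.*

**Theorem 3** *Assume rETH. No polynomial-time algorithm, even a bounded-error randomized one, approximates MIS*

*(a) in $\mathcal G$ within $2^{(\log|V|)^\gamma}$, for any fixed $0<\gamma<1/5$, or*

*(b) in $\mathcal G_\Delta$ within $\Delta/40$, for any fixed $\Delta\ge200$.*

A *system* consists of a simple bipartite graph $H$ without 4-cycles and a finite set of *items*. To distinguish $H$ from the graphs to be colored, we speak of its *nodes* and *links*. Each item $x$ occupies a link $e(x)$ and carries a label for each of the two ends of that link. In the *conflict graph*, whose vertices are the items, two items are adjacent if they occupy the same link or carry different labels for a common node.

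An item *agrees* with a labeling $\sigma$ of the nodes if both of its labels are the ones given by $\sigma$. The system is *rigid* if there is a labeling $\sigma$ with the following property:

> If $I$ is an independent set in which no item agrees with $\sigma$, then every set $S$ of nodes spans at most $4|S|$ of the links occupied by $I$.

Let $\mathcal G_\Delta$ be the class of conflict graphs of rigid systems in which $H$ has maximum degree at most $\Delta$. Deleting an item preserves rigidity. So does adding a copy of an item, which duplicates the corresponding vertex. Hence all our classes are closed. Since unoccupied links can be dropped, a graph in $\mathcal G$ with at least two vertices lies in $\mathcal G_{|V|}$.

The items that agree with $\sigma$ may form a very large independent set, and Section 4 shows that such a set can be hidden. However, this set helps a coloring by more than a constant factor only where the weights are concentrated on it. In that case the weights reveal it, as Section 3 shows.

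## 3 Coloring the Conflict Graphs

Let $G\in\mathcal G$, and delete all vertices of weight zero. Write $\chi^*=\chi_f(G,c)$. For the analysis, fix a rigid system for $G$ and its labeling $\sigma$. Neither is known to the algorithm.

### 3.1 Recovering Part of the System

A *group* at a node $v$ is the set of all items that carry one particular label for $v$. It is *wide* if its items occupy at least two links, and *narrow* otherwise. A node with at least two wide groups is a *hub*, and the wide groups at hubs are called *blocks*. Every item lies in at most two blocks, whose hubs we call the hubs of the item. Two items of one group are adjacent exactly if they occupy the same link.

**Lemma 1** *The blocks, and their partition according to hubs, can be computed from $G$ in polynomial time.*

*Proof.* Call the pairs $\{x,x'\}$ and $\{y,y'\}$ *opposite* if they are the two diagonals of an induced 4-cycle of $G$. We claim that this happens exactly if the pairs lie in two different groups at one node and each pair occupies two different links. Such pairs are clearly opposite.

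Conversely, let the pairs be opposite. Then $e(x)\ne e(x')$ and $e(y)\ne e(y')$, and each of $e(y),e(y')$ meets both $e(x)$ and $e(x')$. If $e(x)$ and $e(x')$ were disjoint, $H$ would have a cycle of length three or four. So they share a node $v$, and $e(y),e(y')$ contain $v$ because $H$ has no triangle. The items $x,x'$ are non-adjacent and therefore carry the same label for $v$. The same holds for $y,y'$. One of $x,x'$ occupies a link other than $e(y)$ and is adjacent to $y$, so the two labels differ. This proves the claim.

Now form the graph whose vertices are the diagonals and whose edges join opposite pairs. By the claim, its components correspond to the hubs. Each component is complete multipartite, with one part for each block of the hub, and a block is the union of the pairs in its part. ∎

Joining two hubs whenever they share an item gives a subgraph of $H$. Hence we can divide the hubs into *sides* 1 and 2 so that each item has at most one hub on each side.

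An edge of $G$ is a *hub edge* if its ends lie in different blocks of one hub. All other edges are *light*. For a node $v$, let $K_v$ be the union of the narrow groups at $v$. This set is a clique. If $xy$ is light, then either $e(x)=e(y)$, or $x$ and $y$ have a common node $v$ and one of them lies in $K_v$.

For a non-empty set $U\subseteq V$, sum $c_xc_y$ over all ordered pairs of vertices of $U$ that are equal or joined by a light edge. Pairs on the same link contribute at most $\chi^*c(U)$. Pairs with $y\in K_v$ for an end $v$ of $e(x)$ contribute at most $2\chi^*c(U)$, and so do the symmetric pairs. Thus some $x\in U$, together with its light neighbors in $U$, has weight at most $5\chi^*$.

We repeatedly remove a vertex that minimizes this weight, and order the vertices in reverse order of removal. The following statement then holds for $\lambda=\chi^*$:

(A) Every vertex, together with its earlier light neighbors, has weight at most $5\lambda$.

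A block $A$ induces a disjoint union of cliques, one for each link. Let $\mu_A$ be the largest weight of one of these cliques. Choosing one clique from each block of a hub gives a clique of $G$. So for $\lambda=\chi^*$ we also have:

(B) For every hub $v$, the sum of $\mu_A$ over the blocks $A$ at $v$ is at most $\lambda$.

### 3.2 Splitting the Weights

Consider the following linear constraints. There is a variable $z_A\ge0$ for each block. For each item $x$ with two hubs $u,v$, there are variables $o_{x,u},o_{x,v}\ge0$.

$$
\text{(C)}\qquad
\begin{array}{ll}
\sum_{A\text{ at }v} z_A\le1 & \text{for every hub } v,\\[2pt]
o_{x,u}+o_{x,v}+z_A\ge1 & \text{for every } x \text{ with two hubs } u,v \text{ and both blocks } A\ni x,\\[2pt]
\sum_x c_x\,o_{x,v}\le4\lambda & \text{for every hub } v.
\end{array}
$$

These constraints are feasible for $\lambda=\chi^*$. To see this, set $z_A=1$ if $A$ carries the label that $\sigma$ gives to its hub, and $z_A=0$ otherwise. For items that agree with $\sigma$, set the variables $o$ to zero.

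Next take an optimal fractional coloring that covers every $x$ exactly $c_x$ times. In each of its sets, rigidity and Hall's theorem allow us to assign every item that does not agree with $\sigma$ to an end of its link, with at most four items per node. Let $c_xo_{x,v}$ be the total length of the sets in which $x$ is assigned to $v$. Then all constraints hold.

The algorithm computes the smallest $\lambda$ for which (A) and (B) hold and (C) is feasible, together with a solution of (C). This is a linear program, and $\lambda\le\chi^*$.

Call a block *dominant* if $z_A>1/2$. Each hub has at most one dominant block. We split the weights as $c=c^0+c^1+c^2$ by the following rules.

1. If all blocks containing $x$ are dominant, or there are none, set $c^0_x=c_x$.
2. Otherwise, if $x$ has a single hub and it is on side $i$, set $c^i_x=c_x$.
3. Otherwise $x$ has hubs $v_1,v_2$ on sides 1 and 2, and $o_{x,v_1}+o_{x,v_2}\ge1/2$. For $i=1,2$, set $c^i_x=c_x\,o_{x,v_{3-i}}/(o_{x,v_1}+o_{x,v_2})$.

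All other entries are zero. Let $V_i$ be the support of $c^i$. There is no hub edge inside $V_0$. For $i=1,2$, every item of $V_i$ has a hub on side $i$. By (C), the items in the blocks of any one hub on side $3-i$ have total $c^i$-weight at most $8\lambda$.

### 3.3 Approximating Weighted Fractional Coloring

Fix a prime $p$ between $32|V|$ and $64|V|$. For $i=0,1,2$, we describe a random experiment that selects a subset of $V_i$.

If $i\ge1$, every hub on side $i$ *opens* at most one of its blocks. Block $A$ is opened with probability
$$\pi_A=\frac1p\left\lceil \frac{p\,\mu_A}{2\lambda}\right\rceil .$$
By (B), these probabilities sum to less than one at each hub. An item $x\in V_i$ is open if its block $A$ on side $i$ is open, and we write $\pi_x=\pi_A$. If $i=0$, all items are open and $\pi_x=1$.

Every $x\in V_i$ also tosses a coin that shows heads with probability
$$\kappa_x=\frac1p\left\lceil \frac{p\,c^i_x}{32\lambda\pi_x}\right\rceil .$$
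We have $\kappa_x\le1$, because $c^i_x\le\mu_A\le2\lambda\pi_x$ if $i\ge1$, and $c^0_x\le5\lambda$ by (A). An item is *marked* if it is open and its coin shows heads.

The *rivals* of $x$ are its earlier light neighbors in $V_i$ and, if $i\ge1$, the other items of $V_i$ that share a hub on side $3-i$ with $x$. Their total $c^i$-weight is at most $13\lambda$. An item is *selected* if it is marked and none of its rivals is marked.

**Lemma 2** *The selected items form an independent set, and $x$ is selected with probability at least $c^i_x/(64\lambda)$. This holds whenever the choices of the hubs are pairwise independent, the coins are pairwise independent, and the two families are independent of each other.*

*Proof.* Light edges and hub edges on side $3-i$ are excluded by the rule on rivals. Hub edges on side $i$ are excluded because a hub opens only one block. For $i=0$ there are no hub edges.

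The item $x$ is marked with probability at least $c^i_x/(32\lambda)$. Condition on this event and consider a rival $y$.

- If $i=0$, or if $y$ has a different hub on side $i$, then $y$ is marked with probability at most $c^i_y/(32\lambda)+1/p$.
- If $y$ lies in another block of the same hub on side $i$, it is not marked.
- If $y$ lies in the same block $A$ on side $i$, it is marked with probability at most $c^i_y/(32\lambda\pi_x)+1/p$. Such a rival is adjacent to $x$ or shares both hubs with $x$, so it occupies the link $e(x)$. These rivals therefore have total weight at most $\mu_A\le2\lambda\pi_x$.

The expected number of marked rivals is at most $13/32+2/32+|V|/p\le1/2$, and the lemma follows. ∎

All probabilities are multiples of $1/p$. We can therefore drive the $j$-th hub by $a+bj$ and the $j$-th coin by $a'+b'j$, for uniform $a,b,a',b'\in\mathbb F_p$. Enumerate the $p^4$ outcomes, and give the selected set of each outcome length $64\lambda/p^4$. This covers $c^i$ with total length $64\lambda$. The three experiments together cover $c$ with total length $192\lambda\le192\chi^*$, which proves Theorem 1.

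### 3.4 Approximating Ordinary Coloring

Let $G\in\mathcal G_\Delta$ and $c\equiv1$. Since the classes are nested, we may assume that $\Delta$ exceeds a large absolute constant.

Each set $N[x]$ is covered by at most $2\Delta$ cliques, one for each link that meets $e(x)$. Increase $\lambda$, if necessary, so that $\lambda\ge1$ and $|N[x]|\le2\Delta\lambda$ for all $x$. Then (A), (B) and (C) remain valid, and we still have $\lambda\le\chi(G)$.

Run each of the three experiments $K=\lceil1280\,\lambda\ln\Delta\rceil$ times, now with fully independent choices. By Lemma 2, a vertex is never selected with probability at most $e^{-K/(64\lambda)}\le\Delta^{-20}$. Let $u_x$ be the number of vertices in $N[x]$ that are never selected, and let $B_x$ be the event $u_x>\lambda$.

The expectation of $u_x$ is at most $2\lambda\Delta^{-19}$, so $\Pr[B_x]\le2\Delta^{-19}$. A second bound comes from McDiarmid's inequality [14]: a function of $M$ independent variables, each of which can change it by at most $b$, exceeds its mean by $t$ with probability at most $e^{-2t^2/(Mb^2)}$. Each of the $3K$ runs can change $u_x$ by at most $2\Delta$. For $\lambda>\Delta^6$, we obtain
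$$\Pr[B_x]\le e^{-\lambda^2/(24K\Delta^2)}\le e^{-\sqrt\lambda}.$$

The event $B_x$ depends only on coins and hubs of items whose links are within distance two of $e(x)$ in the line graph of $H$. Hence $B_x$ and $B_y$ share a random variable only if $e(x)$ and $e(y)$ are within distance five. A link carries at most $2\Delta\lambda$ items, so for each $x$ there are at most $(2\Delta)^6\lambda$ such vertices $y$, including $x$.

Using the first bound for $\lambda\le\Delta^6$ and the second for $\lambda>\Delta^6$, we get $e\cdot\Pr[B_x]\cdot(2\Delta)^6\lambda\le1$. This is the condition of the symmetric local lemma, under which the algorithm of Moser and Tardos [15] finds an outcome avoiding all events $B_x$ in expected polynomial time.

In such an outcome, the vertices that were never selected induce a graph of maximum degree at most $\lambda-1$, which we color greedily. In total we use at most $3K+\lambda=O(\lambda\log\Delta)$ colors. This proves Theorem 2.

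## 4 Hardness of the Independent Set Problem

Let $n$ be the number of variables plus clauses of a 3SAT formula, and assume that $n$ is large. Let $D$ be an integer with $100\le D\le2^{\lceil n^\gamma\rceil}$, where $\gamma<1/5$ is fixed. We will create a gap of $D/16$. Set
$$k=\lceil n^{1/5}\rceil,\qquad h=\lceil 2n/k\rceil,\qquad m=k^2-1,\qquad \eta=\frac1{60D^4}.$$
Let $q$ be a prime between $8k/\eta$ and $16k/\eta$. Let $Q$ be the smallest power of $q$ with $Q\ge(16/\eta^3)^{m+1}$, and let $\mathbb F\supseteq\mathbb F_q$ be the field with $Q$ elements.

Sections 4.1–4.3 start from a system of $kh$ linear equations over $\mathbb F_q$ in $kh$ unknowns. By a *solution* we mean a solution in $\{0,1\}^{kh}$.

### 4.1 Encoding Solutions as Affine Maps

Cut the vector of unknowns into $k$ pieces in $\mathbb F_q^h$. Let $X(t)=\sum_{j<k}\xi_jt^j$ be the vector-valued polynomial whose values at $t=1,\dots,k$ are these pieces. Interpolation is an invertible linear map. Hence the equations can be written as $\sum_{j<k}A_{ij}\xi_j=b_i$ for $0\le i<k$, with $h\times h$ matrices $A_{ij}$. Put
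$$A=\sum_{i,j<k}A_{ij}s^it^{k-1-j},\qquad b=\sum_{i<k}b_is^i,\qquad Z=\prod_{j=1}^k(t-j).$$

Consider six polynomials $X,X',Y,R,R',U$ in $s$ and $t$, with values in $\mathbb F_q^h$ and degree less than $k$ in each variable. With $\circ$ denoting the coordinatewise product, we impose the identities
$$X'=s^{k-1}X,\qquad R'=tR,\qquad X\circ X-X=ZY,\qquad AX=R+t^{k-1}b+t^kU.\tag{1}$$

The first identity forces $X$ to be independent of $s$. The second forces $R$ to have degree at most $k-2$ in $t$. The third says that $X(1),\dots,X(k)$ are 0/1 vectors. Comparing coefficients of $t^{k-1}$ in the fourth gives the linear equations. Conversely, a solution determines $X$, and then it determines the other five polynomials uniquely. So the tuples satisfying (1) correspond bijectively to the solutions.

Let $W$ be the smallest vector space over $\mathbb F$ whose dimension over $\mathbb F_q$ is at least $6h$, and fix coordinates for it over $\mathbb F_q$. Then $|W|\le q^{6h}Q$. A *test* is a point $\tau\in\mathbb F_q^2$. Let $W_\tau$ consist of the vectors whose first $6h$ coordinates, read as values of the six polynomials, satisfy (1) at $\tau$, and whose other coordinates are zero. Let $\nu_\tau\in\mathbb F^m$ list the values at $\tau$ of the $m$ non-constant monomials $s^it^j$ with $i,j<k$.

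An affine map $g:\mathbb F^m\to W$ has $m+1$ coefficients in $W$. Read them as the coefficients of a $W$-valued polynomial in $s$ and $t$. The value of this polynomial at $\tau$ is $g(\nu_\tau)$. We say that $g$ *passes* $\tau$ if $g(\nu_\tau)\in W_\tau$, and that $g$ is *valid* if it passes every test.

All conditions have total degree less than $4k$, and $4k/q\le\eta/2$. A non-zero polynomial of such a degree vanishes on at most a $4k/q$ fraction of $\mathbb F_q^2$, by the Schwartz–Zippel lemma. We have shown:

**Lemma 3** *The valid maps correspond bijectively to the solutions. Every other affine map passes at most an $\eta/2$ fraction of the tests.*

### 4.2 Planes and Points

We define a bipartite multigraph $B$. Its right nodes are the *points* of $\mathbb F^m$. Its left nodes, called *planes*, are the triples $\ell=(\tau,u,u')$ with a test $\tau$ and $u,u'\in\mathbb F^m$. Their number is $L=q^2Q^{2m}$. We also regard $\ell$ as the map
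$$\ell(a,b)=\nu_\tau+au+bu'.$$
For every *parameter* $z\in\mathbb F^2\setminus\{0\}$, a link $(\ell,z)$ joins $\ell$ to the point $\ell(z)$.

For a uniformly random link, $\tau$, $z$ and the point $\ell(z)$ are independent and uniform. In particular, $B$ is regular on each side.

A label for a point is an element of $W$. A label for the plane $\ell$ is an affine map $\varphi:\mathbb F^2\to W$ with $\varphi(0)\in W_\tau$. A partial labeling *satisfies* the link $(\ell,z)$ if both ends are labeled and $\varphi(z)$ is the label of $\ell(z)$. It is *false* if no plane $\ell$ has a label of the form $g\circ\ell$ with $g$ valid.

**Lemma 4** *A false labeling that labels a fraction $\beta$ of the planes and a fraction $\beta'$ of the points satisfies at most a fraction $\eta(\beta+\beta')$ of the links.*

*Proof.* Suppose that it satisfies more. Repeatedly unlabel a node at which at most an $\eta$ fraction of the links is satisfied. These steps destroy at most an $\eta(\beta+\beta')$ fraction of all links, so some satisfied links remain. We call them *core links*. At every node that is still labeled, more than an $\eta$ fraction of the links are core links. Let $\Gamma$ be the set of points that are still labeled, and let $f:\Gamma\to W$ be their labels.

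Call $x$ a *partner* of $y\in\Gamma$ if $x\ne y$ and, on the line through $x$ and $y$, some affine function agrees with $f$ at no fewer than $\eta Q/2$ points of $\Gamma$, including $x$ and $y$.

*Step 1: every $y\in\Gamma$ has many partners.* Choose a uniform link $(\ell,z)$ at $y$, and then a uniform parameter $z'$ that is linearly independent of $z$. Given $\tau,z,z'$, the map $(u,u')\mapsto(\ell(z),\ell(z'))$ is a bijection. Hence $x=\ell(z')$ is a uniform point.

With probability more than $\eta$, the link $(\ell,z)$ is a core link. In that case $\ell$ has more than $\eta(Q^2-1)$ parameters of core links. Call a line of $\mathbb F^2$ through $z$ *rich* if it contains at least $\eta Q/2$ of them. There are $Q+1$ lines through $z$. Discarding the lines that are not rich and the line through $0$ leaves at least
$$\eta(Q^2-1)-(Q+1)\eta Q/2-Q\ \ge\ \eta Q^2/3$$
such parameters. If $z'$ is one of them and $x\ne y$, then $\ell$ is injective on the line through $z$ and $z'$, and the label of $\ell$ shows that $x$ is a partner of $y$.

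It follows that, outside any proper affine subspace containing $y$, the point $y$ has at least $(\eta^2/3-1/Q)Q^m\ge\eta^2Q^m/4$ partners.

*Step 2: $f$ agrees with an affine map on many points.* For $i=0,\dots,m$, we find an affine subspace $F_i$ of dimension $i$ and an affine map $g_i:F_i\to W$ that agrees with $f$ on a set $Y_i\subseteq F_i\cap\Gamma$ of size at least $(\eta^3Q/16)^i$. For $i=0$, take any point of $\Gamma$.

Let $i<m$. By Step 1 and averaging, some $x\notin F_i$ is a partner of at least $\eta^2|Y_i|/4$ points of $Y_i$. Let $F_{i+1}$ be the affine hull of $F_i$ and $x$, and extend $g_i$ by $g_{i+1}(x)=f(x)$. The lines from $x$ to these points meet only in $x$. Each of them contains at least $\eta Q/2-1\ge\eta Q/4$ other points at which $f=g_{i+1}$. This completes the induction.

*Step 3: the contradiction.* Let $g=g_m$, and let $\delta\ge(\eta^3/16)^m$ be the density of $Y_m$ in $\mathbb F^m$. The core links that end in $Y_m$ make up more than an $\eta\delta$ fraction of all links. We count them according to the label $\varphi$ of their plane $\ell$.

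If $\varphi\ne g\circ\ell$, these two affine maps agree on at most $Q$ parameters. Such planes account for at most a fraction $Q/(Q^2-1)\le2/Q$ of all links.

If $\varphi=g\circ\ell$, then $g$ passes the test of $\ell$, and $g$ is not valid because the labeling is false. The test and the point of a random link are independent. By Lemma 3, such planes account for at most a fraction $\eta\delta/2$.

Thus $\eta\delta<2/Q+\eta\delta/2$. This gives $Q<4/(\eta\delta)\le(16/\eta^3)^{m+1}$, contrary to the choice of $Q$. ∎

### 4.3 Sparsification

Let $N=L^4$. Replace the nodes of $B$ by copies, equally many for all nodes on one side, so that each side has $N$ nodes. Replace each link by links between all copies of its ends. The resulting multigraph $B'$ is regular of degree $d=(Q^2-1)N/Q^m$, and any two nodes are joined by at most $Q^2$ links. Labels and false labelings are defined as before.

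Given a false labeling of $r$ nodes of $B'$, choose one random copy of each node of $B$ and apply Lemma 4. Taking expectations shows that
$$\text{a false labeling of } r \text{ nodes of } B' \text{ satisfies at most } \eta dr \text{ links.}\tag{2}$$

Keep each link of $B'$ independently with probability $\theta=D/d$, and call the result $H_0$. Let $H$ arise from $H_0$ by deleting all links that lie on a cycle of length two or four, or that have an end of degree more than $2D$. Then $H$ is simple and bipartite, has no 4-cycles, and has maximum degree at most $2D$. Note that
$$\epsilon:=Q^2\theta\le 2DQ^m/N\le N^{-3/4},$$
and that $D=N^{o(1)}$ because $N\ge D^m$.

There are too many labelings for a union bound, so we use the linearity of the constraints. Give each plane $\ell$ of $B'$ three formal variables $\ell_0,\ell_1,\ell_2$, and give each point $y$ of $B'$ one variable $y_0$. With a link from $\ell$ to $y$ with parameter $(a,b)$, associate the linear form
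$$\ell_0+a\ell_1+b\ell_2-y_0$$
over $\mathbb F$. Labels assign values in $W$ to these variables, and a link is satisfied exactly if its form vanishes.

For a set $J$ of links with node set $V(J)$, let $\operatorname{cl}(J)$ consist of all links of $B'$ whose forms are linear combinations of the forms of $J$. These links have both ends in $V(J)$, and a labeling that satisfies $J$ also satisfies $\operatorname{cl}(J)$. Call $J$ *thin* if $|\operatorname{cl}(J)|\le\eta d\,|V(J)|$. By (2), every set of links satisfied by a false labeling is thin. Neither thinness nor $H$ depends on the linear equations from which we started.

**Lemma 5** *For large $n$, with probability at least $0.8$, the graph $H$ has at least $DN/2$ links and contains no connected thin set $J$ with $|J|>4|V(J)|$.*

*Proof.* With probability $1-o(1)$, the graph $H_0$ has at least $0.9DN$ links. Condition on one link being present. It lies on a cycle of length two or four with probability at most $\epsilon+D^2\epsilon$. By Chebyshev's inequality, each of its ends has degree more than $2D$ with probability at most $1/D$. So the expected number of deleted links is at most $2N+o(N)$. With probability at least $0.9$, at most $20N+o(N)$ links are deleted, and $20N\le0.2DN$. This gives the bound on the number of links.

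Suppose that $H_0$ contains a connected thin set $J$ with $r$ nodes and more than $4r$ links. Take a spanning tree $J_0$ of $J$. Its forms are linearly independent, as one sees by removing leaves. The forms of $J$ involve at most $3r-2$ variables. Hence $J_0$ extends to a basis $J_0\cup J_1\subseteq J$ with $|J_1|\le2r$ and $|J_0\cup J_1|\le3r$. This basis is thin, and $H_0$ contains a set $J_2$ of $r$ further links from its closure.

We bound the expected number of such triples $(J_0,J_1,J_2)$ in $H_0$. The multigraph $B'$ contains at most $2N(4d)^{r-1}$ trees with $r$ nodes, and each is present with probability $\theta^{r-1}$. Given $J_0$, the choices for $J_1$ contribute a factor of at most
$$\sum_{i\le2r}\binom{dr}{i}\theta^i\le D^{2r}e^r.$$
The closure has at most $\min\{\eta dr,\,Q^2r^2\}$ links, so the choices for $J_2$ contribute a factor of at most $(e\min\{\eta D,\epsilon r\})^r$. As $4e^2<30$, the expected number of triples is at most
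$$2N\sum_{r\ge2}\bigl(30D^3\min\{\eta D,\ \epsilon r\}\bigr)^r.$$

For $r\le2\log N$, the expression in parentheses is at most $N^{-2/3}$. For larger $r$, it is at most $30D^4\eta=1/2$. The total is $O(N^{-1/3})$. ∎

Assume that $H$ has the properties in Lemma 5. For each link of $H$, with plane $\ell$ and parameter $z$, and each label $\varphi$ for $\ell$, create an item. It carries the label $\varphi$ for the plane and $\varphi(z)$ for the point. Let $G$ be the conflict graph.

**Lemma 6** *If the linear equations have no solution, every independent set of $G$ has at most $8N$ vertices. If they have exactly one solution, then $G\in\mathcal G_{2D}$, and $G$ has an independent set with at least $DN/2$ vertices.*

*Proof.* An independent set $I$ defines a partial labeling that satisfies all links occupied by $I$. Suppose that this labeling is false. Then every subset of these links is thin. Applying Lemma 5 to connected components, we see that every node set $S$ spans at most $4|S|$ of them.

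If there is no solution, every labeling is false, and so $|I|\le4\cdot2N$.

If there is exactly one solution, let $g$ be the valid map. Let $\sigma$ give the label $g\circ\ell$ to each copy of a plane $\ell$, and $g(y)$ to each copy of a point $y$. An item agrees with $\sigma$ as soon as its plane label is $g\circ\ell$. Hence an independent set without agreeing items defines a false labeling, and the system is rigid. The agreeing items, one on each link of $H$, form an independent set. ∎

### 4.4 The Reduction from 3SAT

Regard each literal as $x$ or $1-x$. Replace each clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3=1+a+2b$ over $\mathbb F_q$, with two new 0/1 unknowns $a,b$. There are at most $2n\le kh$ unknowns, and the solutions correspond bijectively to the satisfying assignments.

For each $j=1,\dots,n+1$, perform $qn$ independent *trials*. In a trial, add $j$ uniformly random affine equations over $\mathbb F_q$. Pad the number of unknowns to $kh$ with unknowns that are required to be zero. If the equations are inconsistent over $\mathbb F_q$, skip the trial. Otherwise, Gaussian elimination and the addition of zero rows leave exactly $kh$ equations.

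Suppose that the formula is satisfiable. For some $j$, the expected number $\mu$ of surviving solutions lies in $(1/(2q),1/2]$. Different solutions survive pairwise independently. So exactly one survives with probability at least $\mu(1-\mu)\ge1/(4q)$.

Now suppose that MIS in $\mathcal G_{2D}$ can be approximated, on graphs of the size constructed here, with a ratio less than $D/16$. Sample $H$ once. For every trial, construct $G$ and run the approximation algorithm, stopping it at its polynomial time bound. Accept if it ever returns an independent set with more than $8N$ vertices.

Assume that $H$ has the properties in Lemma 5. By Lemma 6, an unsatisfiable formula is never accepted. For a satisfiable formula, with probability $1-o(1)$ there is a trial that has a unique solution and in which the approximation algorithm succeeds. That trial yields more than $(DN/2)/(D/16)=8N$ vertices. So we decide 3SAT with error at most $0.2+o(1)$.

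It remains to bound the sizes. We have $|V|\le2DN|W|^3$ and
$$\log q=O(\log(nD)),\qquad \log Q=O(k^2\log D),\qquad \log N=O(k^4\log D),\qquad \log|W|=O(h\log q+\log Q).$$
Therefore $\log|V|$ and the logarithm of the total running time are both
$$O\bigl(n^{4/5}\log(nD)\bigr)=O(n^{4/5+\gamma})=o(n).$$
This contradicts rETH.

For part (a), take $D=2^{\lceil n^\gamma\rceil}$. Then $2^{(\log|V|)^\gamma}=2^{o(n^\gamma)}<D/16$ for large $n$. For part (b), take $D=\lfloor\Delta/2\rfloor$. Then $\mathcal G_{2D}\subseteq\mathcal G_\Delta$ and $\Delta/40<D/16$. This proves Theorem 3.
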